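# A Short Analysis of Asynchronous Coordinate Minimization for MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Meshi and Schwing [2017] state that asynchronous message passing on the smoothed MAP dual converges at rate $8nB/(\gamma t)$, given bounded iterates, a lower bound on the gradient, and a delay of at most $\gamma c/(32M)$. We give a short, self-contained proof with the same constants, for every region graph, when these assumptions hold at all iterations. Since a positive gradient bound cannot hold forever, we also treat the more informative case in which they hold only up to a finite horizon. There we obtain the same rate under an additional sparsity condition, which we have not been able to remove. The original argument does not remove it either, because one of its propositions is false.

## 1 Introduction

Maximum a-posteriori (MAP) inference in a graphical model is often approximated by minimizing a smoothed dual objective, one block of messages at a time. On large models it is attractive to let many processors do this without coordination. The cost is that a message may be computed from beliefs that have since changed.

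The main theorem of Meshi and Schwing [2017] bounds this cost. Its proof expands two KL divergences into an exact formula for a delayed update. It then applies Hölder's inequality, telescopes ratios of beliefs over the delay, and imports two results from the sequential theory.

In this work we avoid computing the effect of a delayed update. The objective has one term per region, and an update changes two of these terms. *Each of the two decreases if its own region has not changed since the read, however stale the other one is.* This follows from a one-line identity. Beyond it we need only a crude bound on the size of an update, and some counting.

The scope of the result needs care. The original statement imposes its two boundedness assumptions at all iterations, and gives no range for its gradient assumption. We treat both readings.

- **All iterations (Theorem 1).** We prove the statement with no extra assumption. For a positive gradient bound, however, this statement is equivalent to saying that its assumptions must eventually fail. That is how we prove it when the delay is nonzero.
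- **A finite horizon (Theorem 2).** We prove the same rate under the same delay bound, provided $\tau\Delta(\Delta+4)\le n$. Here $\tau$ bounds the delay, $n$ counts the blocks, and $\Delta$ bounds the number of blocks that overlap any one block. We also prove it on every graph when the allowed delay is multiplied by $3/\Delta$. We do not prove the finite-horizon statement free of all dependence on $\Delta$.

## 2 Related Work

The algorithm and Theorem 1 are due to Meshi and Schwing [2017], and we know of no later proof. Appendix A.7 gives a counterexample to their Proposition 2, on which their proof rests. We use none of their intermediate results.

Sequential coordinate minimization for this objective was analyzed by Meshi et al. [2012, 2014]. The expression of the gain as a Bhattacharyya divergence, and its comparison with the gradient, come from that work; see also Lee et al. [2020, Lemma 1]. The passage from a one-step decrease to a rate is standard [Nesterov, 2012]. We reprove these facts for completeness.

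Counting overlaps between concurrent updates is a familiar tool for asynchronous gradient methods [Recht et al., 2011, Mania et al., 2015]. Pan et al. [2016] use connected components of overlapping updates to schedule work without conflicts. We borrow both ideas. What we add is that a component of two updates cannot increase the MAP objective. The reason is that doubling an update leaves the objective unchanged, as in classical over-relaxation for quadratics.

## 3 Approach

Let $\mathcal R$ be a collection of regions, that is, subsets of a finite set of variables with finite domains. Each region $v$ has a score $\theta_v(x_v)$. The region graph has $n$ edges $s=(p,r)$, each joining a parent $p$ to a child $r\subsetneq p$. The messages $\delta_{pr}(\cdot)$ on one edge form a *Pencil block*, and we write $v\in s$ for $v\in\{p,r\}$. For $\gamma>0$, the reparameterized scores and the smoothed dual are

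$$
\hat\theta^\delta_v(x_v)=\theta_v(x_v)+\sum_{(p,v)}\delta_{pv}(x_v)-\sum_{(v,r)}\delta_{vr}(x_r),
$$

$$
f(\delta)=\sum_{v\in\mathcal R}F_v(\delta),\qquad F_v(\delta)=\gamma\log\sum_{x_v}\exp\big(\hat\theta^\delta_v(x_v)/\gamma\big).
$$

The function $f$ is convex, and $\delta^*$ denotes a minimizer. The *belief* of $v$ is the distribution $\mu_v\propto\exp(\hat\theta_v^\delta/\gamma)$, and $\mu_{p\to r}$ is the marginal of $\mu_p$ on $x_r$. The gradient in block $s$ is $\nabla_s f=\mu_r-\mu_{p\to r}$. Define the *increment* and the *gain per region* of this block by

$$
u_s(\delta)=\frac\gamma2\log\frac{\mu_{p\to r}}{\mu_r},\qquad b_s(\delta)=-\gamma\log\sum_{x_r}\sqrt{\mu_r(x_r)\,\mu_{p\to r}(x_r)} .
$$

We extend $u_s$ by zero outside block $s$. Adding it to $\delta$ adds it to $\hat\theta_r$, subtracts it from $\hat\theta_p$, and changes no other score.

**Algorithm:** Asynchronous parallel coordinate minimization with Pencil blocks (APCM-Pencil) starts at $\delta^0=0$ and performs the writes

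$$
\delta^{t+1}=\delta^t+u_{s_t}(\delta^{k(t)}),\qquad \max(0,t-\tau)\le k(t)\le t .
$$

Here $k(t)$ is the time of the read, and we may take $\tau$ to be an integer. As in the original analysis, $s_t$ is uniform over the blocks given the past, including $k(t)$. The read times may depend on earlier blocks.

Two blocks *overlap* if they share a region. Let $\Delta$ be the largest number of blocks that overlap a given block, counting the block itself.

## 4 Analysis

We state the results here and prove them in Appendix A. For constants $M,B>0$ and $c\ge0$, the assumptions of Meshi and Schwing at iteration $t$ are

$$
|\hat\theta_v^{\delta^t}(x_v)|\le M\ \text{ for all } v,x_v,\qquad \|\delta^t-\delta^*\|^2<B,\qquad \|\nabla f(\delta^t)\|^2\ge c, \tag{H}
$$

understood to hold with probability one. The desired conclusion is

$$
\mathbb E[f(\delta^T)]-f(\delta^*)\le\frac{8nB}{\gamma T}. \tag{1}
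$$

We abbreviate $D_t=\mathbb E[f(\delta^{t+1})-f(\delta^t)]$ and $G_t=\mathbb E\|\nabla f(\delta^t)\|^2$. The first lemma contains everything we need about the update, and the second is the usual recursion.

**Lemma 1.** *Fix $\delta$, and write $u_s=u_s(\delta)$ and $b_s=b_s(\delta)$.*

*(a) For each $v\in s$, $F_v(\delta+u_s)=F_v(\delta)-b_s$. Moreover, $b_s\ge\frac\gamma4\|\nabla_sf(\delta)\|^2$.*

*(b) If $|\hat\theta^\delta|\le M$, then $|f(\delta'+u_s)-f(\delta')|\le2M$ for every $\delta'$. In particular, $b_s\le M$.*

*(c) For any blocks $s,s'$, possibly equal, $f(\delta+u_s+u_{s'})\le f(\delta)$.*

**Lemma 2.** *Suppose that for every $t<T$, (H) holds and $D_t\le-\frac{\gamma}{8n}G_\sigma$ for some index $\sigma\le t$. Then Eq. (1) holds.*

These two lemmas suffice for the main theorem, and part (c) is not needed for it.

**Theorem 1** (Meshi and Schwing [2017, Theorem 1]). *Suppose that (H) holds for all $t$ and that $\tau\le\frac{\gamma c}{32M}$. Then APCM-Pencil satisfies Eq. (1) for every $T\ge1$.*

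By Lemma 1(a), an exact update of the best block lowers $f$ by at least $\gamma c/(2n)$. Hence (H) forces $f(\delta^t)-f(\delta^*)\ge\gamma c/(2n)$, which for $c>0$ contradicts Eq. (1) at large $T$. Any proof of Theorem 1 therefore shows that (H) cannot persist.

To describe the progress made while (H) does hold, we bound a single step in two ways. The first charges every overlap at its worst possible cost.

**Proposition 1.** *If (H) holds up to time $t$, then*

$$
D_t\le-\frac{\gamma}{2n}G_t+\frac{4M\tau\Delta}{n}.
$$

The second uses Lemma 1(c), so that the worst cost is paid only when three writes interact.

**Proposition 2.** *Let $\varepsilon=\tau\Delta/n\le1/3$ and $\sigma=\max(0,t-2\tau)$. If (H) holds up to time $t$, then*

$$
D_t\le-(1-3\varepsilon)\frac{\gamma}{2n}G_\sigma+12M\varepsilon^2 .
$$

Each proposition gives one case of the finite-horizon result.

**Theorem 2.** *Suppose that (H) holds for all $t<T$. Then APCM-Pencil satisfies Eq. (1) under either of the following conditions:*

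*(i) $\tau\Delta\le\frac{3\gamma c}{32M}$;*

*(ii) $\tau\le\frac{\gamma c}{32M}$ and $\tau\Delta(\Delta+4)\le n$.*

Condition (ii) keeps the original delay bound, and its second inequality is mild for large sparse models. The densest disparity grid of Meshi and Schwing has about $5.7$ million Pencil blocks and $\Delta=225$, so that inequality holds for all $\tau\le110$. On their 8-neighbor grid it holds for all $\tau\le1800$.

## 5 Conclusion

Treating the two regions of an update separately replaces the divergence calculations of the original analysis with one identity and a count. This proves the theorem of Meshi and Schwing when its assumptions hold at all iterations, and gives the same constants over a finite horizon on sparse graphs. It remains open whether the second inequality in Theorem 2(ii) can be dropped.

## References

J. N. Lee, A. Pacchiano, P. Bartlett, and M. I. Jordan. Accelerated message passing for entropy-regularized MAP inference. In *ICML*, 2020.

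H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970, 2015.

O. Meshi, T. Jaakkola, and A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. In *NIPS*, 2012.

O. Meshi, T. Jaakkola, and A. Globerson. Smoothed coordinate descent for MAP inference. In *Advanced Structured Prediction*. MIT Press, 2014.

O. Meshi and A. G. Schwing. Asynchronous parallel coordinate minimization for MAP inference. In *NIPS*, 2017.

Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

X. Pan, M. Lam, S. Tu, D. Papailiopoulos, C. Zhang, M. I. Jordan, K. Ramchandran, C. Ré, and B. Recht. CYCLADES: Conflict-free asynchronous machine learning. arXiv:1605.09721, 2016.

B. Recht, C. Ré, S. Wright, and F. Niu. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. In *NIPS*, 2011.

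# Supplementary Material

## A Analysis for Pencil Block

We use locality throughout. The quantities $u_s$ and $b_s$ depend only on the scores of the two regions of $s$. The change in $F_v$ caused by a given increment depends only on the current score of $v$.

### A.1 Proof of Lemma 1

*Proof.* Let $s=(p,r)$, $\mu=\mu_r$ and $\nu=\mu_{p\to r}$. Since $e^{u_s/\gamma}=\sqrt{\nu/\mu}$, for every real $\lambda$,

$$
F_r(\delta+\lambda u_s)-F_r(\delta)=\gamma\log\sum_{x_r}\mu(x_r)^{1-\lambda/2}\,\nu(x_r)^{\lambda/2}. \tag{2}
$$

The same holds for $F_p$ with $\mu$ and $\nu$ exchanged.

(a) Taking $\lambda=1$ gives the equality. Put $\rho=\sum\sqrt{\mu\nu}$. The vector $\mu-\nu$ sums to zero, so its entries are at most $\frac12\|\mu-\nu\|_1$ in absolute value. With Cauchy–Schwarz this gives

$$
\|\mu-\nu\|^2\le\tfrac12\|\mu-\nu\|_1^2\le\tfrac12\|\sqrt\mu-\sqrt\nu\|^2\,\|\sqrt\mu+\sqrt\nu\|^2=2(1-\rho^2)\le-4\log\rho=\frac{4b_s}{\gamma}.
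$$

(b) Any two entries of $\mu$ have ratio at most $e^{2M/\gamma}$. So do any two entries of $\nu$, since they are sums of equally many entries of $\mu_p$. Hence $\max u_s-\min u_s\le2M$, with the extrema taken over $x_r$. At any point $\delta'$, adding $u_s$ changes $F_r$ by an amount in $[\min u_s,\max u_s]$ and $F_p$ by an amount in $[-\max u_s,-\min u_s]$. Summing gives the claim. Taking $\delta'=\delta$ gives $2b_s\le2M$.

(c) Taking $\lambda=2$ in Eq. (2) gives $f(\delta+2u_s)=f(\delta)=f(\delta+2u_{s'})$. Apply convexity at the midpoint of $\delta+2u_s$ and $\delta+2u_{s'}$. $\square$

### A.2 Proof of Lemma 2

*Proof.* Let $a_t=\mathbb E[f(\delta^t)]-f(\delta^*)$. By assumption $a_0\ge\dots\ge a_T$, and we may suppose $a_T>0$. Convexity gives $f(\delta^\sigma)-f(\delta^*)\le\sqrt B\,\|\nabla f(\delta^\sigma)\|$, so $BG_\sigma\ge a_\sigma^2\ge a_ta_{t+1}$. Therefore

$$
\frac1{a_{t+1}}-\frac1{a_t}=\frac{-D_t}{a_ta_{t+1}}\ge\frac{\gamma}{8nB}.
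$$

Summing over $t<T$ gives Eq. (1). $\square$

### A.3 Proof of Theorem 1

*Proof.* If $\tau=0$, Lemma 1(a) gives $D_t\le-\frac\gamma{2n}G_t$, and Lemma 2 applies.

Let $\tau\ge1$, so that $\gamma c\ge32M$. We show that (H) cannot hold for all $t$. Suppose it does. Fix a block $e$ and put $\Phi=\sum_{v\notin e}F_v$. By Lemma 1(a,b), at every iterate

$$
\sum_{s\ne e}b_s\ge\frac{\gamma c}4-M\ge7M .
$$

Consider a round of $\tau+1$ writes. The first $\tau$ go to $e$. The last, at time $t$, goes to a block $s\ne e$ with $b_s(\delta^{k(t)})\ge7M/n$.

The first $\tau$ writes change no score outside $e$. They therefore leave $\Phi$ fixed, and every region outside $e$ has the same score at times $k(t)$ and $t$. At least one region of $s$ lies outside $e$. By Lemma 1(a), the last write lowers the term of each such region by $b_s(\delta^{k(t)})$. Thus the round lowers $\Phi$ by at least $7M/n$.

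Each prescribed block is chosen with conditional probability $1/n$, so any finite number of consecutive rounds occurs with positive probability. But (H) confines $\Phi$ to an interval of length at most $2M|\mathcal R|$, a contradiction. $\square$

### A.4 Proof of Proposition 1

*Proof.* Condition on the past, including $k(t)$. At most $\tau\Delta$ blocks overlap one of $s_{k(t)},\dots,s_{t-1}$. By Lemma 1(b), writing such a block $s$ changes $f$ by at most $2M\le-2b_s(\delta^t)+4M$. Every other block has $u_s(\delta^{k(t)})=u_s(\delta^t)$, so writing it changes $f$ by exactly $-2b_s(\delta^t)$. Average over $s$, apply Lemma 1(a), and take expectations. $\square$

### A.5 Proof of Proposition 2

*Proof.* Condition on $\delta^\sigma$, evaluate all $u_s$ and $b_s$ there, and let $\bar b=\frac1n\sum_sb_s$. The blocks $s_\sigma,\dots,s_t$ are independent and uniform. Join two of the times $\sigma,\dots,t$ when their blocks overlap, and let $C$ be the connected component of $t$. We bound the contribution of three cases to the expectation of $f(\delta^{t+1})-f(\delta^t)$.

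*Case $C=\{t\}$.* The regions of $s_t$ are unchanged since time $\sigma\le k(t)$, so the change is $-2b_{s_t}$. Given $s_t$, this case has probability at least $1-2\varepsilon$. It contributes at most $-2(1-2\varepsilon)\bar b$.

*Case $C=\{j,t\}$.* If $j<k(t)$, write $t$ uses current beliefs and does not increase $f$. Otherwise $j\ge t-\tau$, so $\sigma\le k(j)\le j$ and $\sigma\le k(t)\le j$. No other write since time $\sigma$ touches a region of $s_j$ or $s_t$. Both increments therefore equal their values at $\delta^\sigma$. By Lemma 1(a,c), the change is

$$
f(\delta^\sigma+u_{s_j}+u_{s_t})-f(\delta^\sigma+u_{s_j})\le2b_{s_j}.
$$

There are at most $\tau$ such times $j$. Given $s_j$, the block $s_t$ overlaps it with probability at most $\Delta/n$. This case contributes at most $2\varepsilon\bar b$.

*Case $|C|\ge3$.* Then $t$ lies on a path with three vertices. There are at most $3\binom{2\tau}2\le6\tau^2$ possible paths. Conditioning on the middle block shows that each is present with probability at most $(\Delta/n)^2$. The change is at most $2M$ by Lemma 1(b), so this case contributes at most $12M\varepsilon^2$.

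The total is at most $-2(1-3\varepsilon)\bar b+12M\varepsilon^2$. Apply Lemma 1(a) and take expectations. $\square$

### A.6 Proof of Theorem 2

*Proof.* Under (i), $4M\tau\Delta\le\frac38\gamma c\le\frac38\gamma G_t$. Proposition 1 then gives $D_t\le-\frac\gamma{8n}G_t$.

Under (ii), $\varepsilon(\Delta+4)\le1$, so $\varepsilon\le1/5$. Also $12M\varepsilon^2=12M\tau\cdot\varepsilon\Delta/n\le\frac{3\gamma}{8n}\varepsilon\Delta\,G_\sigma$. Proposition 2 then gives

$$
D_t\le-\frac\gamma{8n}\big(4-3\varepsilon(\Delta+4)\big)G_\sigma\le-\frac\gamma{8n}G_\sigma .
$$

In both cases Lemma 2 applies. $\square$

### A.7 Limitation of the original bound

This section is not used in the proofs above. Proposition 2 of Meshi and Schwing [2017] bounds the expected change at write $t$ by a nonpositive term plus

$$
\frac\gamma n\sum_{j=k(t)}^{t-1}\left[\max_{x}\log\frac{\mu_{r_j}^{j+1}(x)}{\mu_{r_j}^{j}(x)}+\max_{x}\log\frac{\mu_{p_j\to r_j}^{j+1}(x)}{\mu_{p_j\to r_j}^{j}(x)}\right], \tag{3}
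$$

where $s_j=(p_j,r_j)$ and superscripts denote time.

Take $\gamma=1$ and variables $x_0,\dots,x_n\in\{\pm1\}$. Use one child $r=\{0\}$ with $\theta_r(x_0)=x_0$, and $n$ parents $\{0,i\}$ with zero scores. Let $k(0)=k(1)=k(2)=0$. Each of the first three increments is $-x_0/2$ plus a constant, and the constant does not affect $f$. Each maximum in Eq. (3) is at most $1$, so at $t=2$ the claimed bound is at most $4/n$.

After two writes, the belief of $r$ is uniform. Let $\ell=\log\cosh$, and suppose the third write goes to a block already written $m$ times. Since $\ell$ is convex and $\ell(0)=0$, this write increases $f$ by

$$
\ell\big(\tfrac12\big)+\ell\big(\tfrac{m+1}2\big)-\ell\big(\tfrac m2\big)\ge2\,\ell\big(\tfrac12\big)>0.24 .
$$

The claimed bound thus fails for $n\ge17$. The error is in their Eq. (14), which counts a changed region once although it occurs once for every block containing it. The example refutes this one-step bound, but not the rate in Eq. (1).
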